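# Scout-and-Audit Pruning: The Price of Never Discarding a Maximizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the active set of a pruning method for noisy Lipschitz optimization can shrink if, with probability $1-\delta$, it must never lose a maximizer. Current methods obtain this guarantee from a union bound over points and times, at the cost of a logarithmic factor. We show that the necessary part of this cost depends on the ratio $\rho$ of the slope near the optimum to the known Lipschitz bound. With near-optimality dimension $\alpha\in(0,d)$, the minimax number of queries to reach volume $v$ is of order

$$v^{-\frac{2+\alpha}{d-\alpha}}\bigl(\log(1/\delta)+\rho^d\log(1/v)\bigr).$$

Our algorithm, **Scout-and-Audit Pruning (SAP)**, attains this rate without knowing $\alpha$, $\rho$ or $v$. For objectives whose gradient has modulus of continuity $\omega$, the instance-dependent lower bound is attainable with no growing overhead if and only if $\omega(r)=O(\log^{-1/d}(1/r))$. An extension, SAP-Pooled, attains the exact leading constant on smooth objectives at high confidence.

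## 1. Introduction

When evaluations of a black-box function are expensive, it is useful to know which parts of the domain can be abandoned. A Lipschitz bound makes such statements possible. Shihab, Akter and Sharma (2026) build their Certificate-Guided Pruning (CGP) around them. CGP reports an active set $A_t$, declares every point outside it suboptimal, and tracks progress by $\mathrm{Vol}(A_t)$.

This declaration concerns all discarded points at all times, so CGP and other elimination methods put a logarithm of the number of points and rounds into each confidence radius. CGP also uses a second quantity, the ratio $\rho=L_{\rm local}/L_{\rm global}$, to decide when to hand over to a Gaussian-process optimizer. The ratio plays no part in the certificate, since apparent flatness does not exclude a narrow spike. We ask: **can a small $\rho$, which the algorithm can never verify, still make a valid certificate cheaper?**

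It can. We let an untrusted *scout* use local flatness to nominate regions, and let an *audit* check them under the global Lipschitz bound. The audit spends its error budget once per failed nomination, however many regions it clears. The confidence level is then paid for at the global constant, and the union bound only at the local one (Table 1).

**Table 1.** Order of the factor multiplying $v^{-(2+\alpha)/(d-\alpha)}$ in the cost of reaching a small volume $v$.

| Objective | Per-point union bound | SAP | Lower bound |
|---|---|---|---|
| Margin class, local ratio $\rho$ | $\log\frac1\delta+\log\frac1v$ | $\log\frac1\delta+\rho^d\log\frac1v$ | $\log\frac1\delta+\rho^d\log\frac1v$ |
| Nondegenerate interior peak | $\log\frac1\delta+\log\frac1v$ | $\log\frac1\delta+O_f(1)$ | $\log\frac1\delta$ |

We make four contributions. First, we give SAP and a nonasymptotic shrinkage bound for every Lipschitz function (Theorem 4.2). Second, we show that both terms of the bound are necessary, which determines the minimax rate including its logarithm (Theorems 4.3 and 4.4, Corollary 4.5). Third, we find the exact smoothness at which the overhead becomes bounded (Theorem 4.6). Fourth, we show that on smooth objectives, protecting all maximizers at all times has the same leading constant as protecting one maximizer at one time (Section 5).

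## 2. Problem Formulation

Let $\mathcal X=[0,1]^d$ with the Euclidean norm and diameter $D=\sqrt d$. We divide all observations by the known Lipschitz bound $L$, so that $L=1$.

**Assumption 2.1 (Lipschitz continuity).** The function $f:\mathcal X\to\mathbb R$ is 1-Lipschitz.

**Assumption 2.2 (Sub-Gaussian noise).** A query at $x_t$ returns $Y_t=f(x_t)+\xi_t$. Given the past and $x_t$, we have $\mathbb E e^{\theta\xi_t}\le e^{\theta^2\sigma^2/2}$ for all $\theta$, with $\sigma>0$ known. Lower bounds use independent $N(0,\sigma^2)$ noise.

Fix $\delta\le1/8$ and put $b=\log(1/\delta)>2$. A *procedure* queries adaptively, may randomize, and reports measurable sets $A_0\supseteq A_1\supseteq\cdots$, where $A_t$ follows the $t$-th query.

**Definition 2.3 (Soundness).** A procedure is *sound* if, for every 1-Lipschitz $g$,

$$\mathbb P_g\bigl[\operatorname{argmax}g\subseteq A_t\text{ for all }t\bigr]\ge1-\delta .$$

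It is *weakly sound* if $\mathbb P_g[x\notin A_t]\le\delta$ for each such $g$, each maximizer $x$ of $g$, and each $t$. Its cost $T_f(v)$ is the least $T$ with $\mathbb P_f[\mathrm{Vol}(A_T)\le v]\ge1/2$.

Write $f^*=\max f$, $\Delta=f^*-f$, $V_f(t)=\mathrm{Vol}\{\Delta\le t\}$ and $q_f(v)=\min\{t\ge0:V_f(t)\ge v\}$. We use $q_f$ only where it is positive. The *hardness* is

$$H_f(v)=\int_{\mathcal X}\frac{dx}{\max\{\Delta(x),q_f(v)\}^{d+2}}=H_f^\circ(v)+\frac{v}{q_f(v)^{d+2}},\qquad H_f^\circ(v)=\int_v^1\frac{du}{q_f(u)^{d+2}} .$$

The *local ratio* $\rho_f(t)\in[0,1]$ is the Lipschitz constant of $\min(\Delta,t)$. It is nondecreasing in $t$. The *roughness* is

$$\Lambda_f(v)=\sup_{t\ge q_f(v)}\rho_f(t)^d\log(e+1/t),$$

and $\Lambda_f$ denotes the supremum over all $t>0$. We use the next assumption only where stated.

**Assumption 2.4 (Margin).** $V_f(t)\le C_0t^{d-\alpha}$ for all $t>0$.

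Constants $c,C>0$ depend only on $d$ and $\sigma$ unless stated otherwise. The dependence on $\sigma$ comes only from rounding sample sizes.

## 3. Algorithm: Scout-and-Audit Pruning

A *level-$m$ cube* is a member of the dyadic partition of $\mathcal X$ into cubes of side $2^{-m}$. In epoch $i$, the level-$i$ cubes in the active set are called *atoms*. Put

$$\varepsilon_i=D2^{-i},\qquad b_i=b+(d+4)i,\qquad r_{i,m}=\varepsilon_i\sqrt{\frac{2b_i}{b\,2^{d(i-m)}}},$$

and let $m(i,j)$ be the largest $m\le i$ with $r_{i,m}\le2^j\varepsilon_i$. The counter $j$ records failed passes.

**Algorithm 1: SAP.** Start with $A=\mathcal X$ and $j=0$. For $i=5,6,\dots$, while $A\neq\emptyset$:

1. **Scout.** Query each atom's center $\lceil\sigma^2b/\varepsilon_i^2\rceil$ times. For each cube $Q\subseteq A$ of any level $m\le i$, let $\hat\mu(Q)$ be the average of these observations in $Q$. Set $\ell=\max_Q\{\hat\mu(Q)-r_{i,m}\}$.
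2. **Nominate.** Set $\gamma=2^j\varepsilon_i$ and $\beta=b+j+1$. The *suspects* are the level-$m(i,j)$ cubes $Q\subseteq A$ with $\hat\mu(Q)\le\ell-5\gamma$. Let $P$ be the number of atoms they contain.
3. **Audit.** Take these atoms in turn. Query the atom's center afresh until the sum $S=\sum(\ell-2\gamma-Y)$ over its new observations is at least $\sigma^2\beta/(2\gamma)$. The $P$ audits share a cap of $2\lceil2\sigma^2/\gamma^2\rceil(\beta P+\beta+i)$ queries.
4. **Prune or retry.** If all audits finish within the cap, delete the suspects and end the epoch. Otherwise delete nothing, increase $j$ by one, and return to Step 2.

One execution of Steps 2–4 is a *pass*. Each epoch ends, because there are no suspects once $\gamma$ is large.

Since $2b_5/b\le22+5d\le2^{5d}$, we have $m(5,0)\ge0$. The level $m(i,j)$ is nondecreasing in $j$, and also in $i$ because $b_{i+1}\le2b_i$. Hence $A$ is always a union of level-$m(i,j)$ cubes.

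The audit threshold $\beta$ involves neither the number of atoms nor the epoch. The scout does use a union bound, but only for averages over cubes large enough to absorb it.

## 4. Theoretical Analysis

We first establish soundness, then the shrinkage rate, and then the lower bounds. Complete proofs are in Appendix A.

Let $\mu(Q)$ be the mean of $f$ over the atom centers in $Q$. Call a pass *clean* if $f\le\ell-3\gamma$ on all its suspects. The good event $\mathcal E$ requires that:

- (E1) every scout average satisfies $|\hat\mu(Q)-\mu(Q)|\le r_{i,m}$;
- (E2) no maximizer is ever deleted;
- (E3) no clean pass fails.

**Lemma 4.1 (Good event).** $\mathbb P_f[\mathcal E]\ge1-\delta$. In particular, SAP is sound.

**Theorem 4.2 (Shrinkage).** On $\mathcal E$, simultaneously for all $v\in(0,1)$, SAP has $\mathrm{Vol}(A_t)\le v$ whenever

$$t\ \ge\ C\sigma^2H_f(v/2)\bigl[\log(1/\delta)+\Lambda_f(v/2)\bigr].$$

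*Proof sketch.* Once $2^{(d+2)j}$ is of order $1+\Lambda_f(v/2)/b$, the function varies little on the relevant cubes. Passes are then clean and $j$ stops growing. Each epoch costs $O(\sigma^2b/\varepsilon_i^2)$ queries per atom.

The first term is necessary even for a procedure designed for $f$. This follows by adapting an argument of Zhao (2026) from error certificates to volumes.

**Theorem 4.3 (Price of confidence).** Let $f$ be $\rho$-Lipschitz with $\rho<1$, and let $v\le1/2$. Every weakly sound procedure has

$$T_f(v)\ge c(1-\rho)^{d+2}\sigma^2H_f(2v)\log(1/\delta).$$

The second term appears under small perturbations of any objective with a large enough near-optimal set.

**Theorem 4.4 (Price of the union bound).** Let $\varepsilon>0$ and $\rho\in[\rho_f(2\varepsilon),1]$. Suppose $M_0=V_f(\varepsilon)(\rho/\varepsilon)^d$ is at least a sufficiently large absolute constant. For every sound procedure there is a 1-Lipschitz $g$ with

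$$T_g\bigl(2^{-d-1}V_f(\varepsilon)\bigr)\ge c\,\sigma^2\,\frac{V_f(\varepsilon)}{\varepsilon^{d+2}}\;\rho^d\log M_0 .$$

Moreover, $\|g-f\|_\infty\le2\varepsilon$ and $\rho_g(t)\le\max\{\rho,\rho_f(t+2\varepsilon)\}$ for all $t$. If $f$ satisfies Assumption 2.4, so does $g$, with constant $(24D)^dC_0$.

*Proof sketch.* Flatten the top of $f$ and plant equally high cones in a random subset of small cubes. The posterior factorizes over cubes, so the chances of missing a peak accumulate. Each must therefore be small on average.

**Corollary 4.5 (Minimax rate).** Fix $\alpha\in(0,d)$ and $\rho\in(0,1]$. Take $C_0$ large in terms of $d,\alpha$, and $t_0>0$ small in terms of $d,\alpha,\rho$. Let $\mathcal F$ consist of the functions satisfying Assumptions 2.1 and 2.4 and $\rho_f(t_0)\le\rho$. For all sufficiently small $v$ and all $\delta\le1/8$,

$$\inf_{\text{sound}}\ \sup_{f\in\mathcal F}T_f(v)\ \asymp\ \sigma^2v^{-\frac{2+\alpha}{d-\alpha}}\bigl[\log(1/\delta)+\rho^d\log(1/v)\bigr].$$

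The implied constants depend only on $d,\sigma,\alpha,C_0$. SAP attains the rate.

At a smooth interior peak, $\rho_f(t)$ tends to zero and competes with the logarithm. Let $\omega$ be continuous, concave and strictly increasing, with $\omega(0)=0$. Let $\mathcal C_\omega$ consist of the $\frac12$-Lipschitz $C^1$ functions that have a unique maximizer, lying in the interior, and satisfy $\|\nabla f(x)-\nabla f(y)\|\le K\omega(\|x-y\|)$ for some $K$.

**Theorem 4.6 (Smoothness threshold).**

1. If $\omega(r)^d\log(1/r)$ is bounded as $r\to0$, then every $f\in\mathcal C_\omega$ has $\Lambda_f<\infty$, and SAP satisfies $T_f(v)\le C\sigma^2(b+\Lambda_f)H_f(v/2)$ for all $v$.
2. Otherwise, for every sound procedure there are a single $f\in\mathcal C_\omega$ and volumes $v_n\to0$ such that $T_f(v_n)\ge nH_f(v_n/n)$ for all $n$.

Part 1 covers every Hölder-continuous gradient, and there not even an iterated logarithm is paid for anytime validity. In part 2, no constant allowance in either queries or volume suffices.

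## 5. SAP-Pooled: Reaching the Exact Constant

SAP audits one point at a time, which loses a constant factor. Pooling nearby observations recovers it. Let $\nu_d$ be the volume of the unit ball and put

$$\kappa_d=\frac{2}{\int_{\mathbb R^d}(1-\|y\|)_+^2\,dy}=\frac{(d+1)(d+2)}{\nu_d}.$$

Write $\mathrm{dy}(x)$ for the largest integer power of two not exceeding $x$.

**Algorithm 2: SAP-Pooled.** The inputs are $\eta\in(0,1/20]$ and a roughness guess $\lambda\ge2$. Start with $A=\mathcal X$. In phase $k=0,1,\dots$, put

$$\gamma=D(1+\eta)^{-k},\qquad\hat\rho^{\,d}=\min\Bigl\{1,\frac{\lambda}{\log(e+1/(2\gamma))}\Bigr\},$$

$$s=\mathrm{dy}\Bigl(\frac{\eta\gamma}{D\hat\rho}\Bigr),\qquad s'=\min\{s,\mathrm{dy}(\gamma/\eta)\},\qquad h=\mathrm{dy}(\eta\gamma/D).$$

Then $h\le s'\le s\le1$, and $s$ is nonincreasing in $k$.

1. **Scout.** Divide $A$ into dyadic *cells* of side $s$. Query each center $\lceil2\sigma^2(\eta\gamma)^{-2}\log(8(k+1)^2s^{-d}/\delta)\rceil$ times. Let $\ell$ be the largest sample mean minus $\eta\gamma$.
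2. **Nominate.** Cut each cell whose sample mean is at most $\ell-\gamma$ into *blocks* of side $s'$. Put $\bar m=\ell-(1-2\eta)\gamma$ and $\phi_z(y)=((1-3\eta)\gamma-\|y-z\|)_+$.
3. **Audit and prune.** Take the blocks in turn. Let $G$ be the set of centers of the block's subcubes of side $h$. A *round* queries each point of $G$ once, or $2^d$ times if it is within $2\gamma$ of the block's boundary. Repeat rounds until
$$S_z=\sigma^{-2}\sum\phi_z(x_t)\bigl(\bar m+\tfrac12\phi_z(x_t)-Y_t\bigr)\ge\log(2/\delta)\quad\text{for all }z\in G,$$
where the sum runs over this audit's queries. Then delete the block.

Call $f$ *regular* if $\Lambda_f<\infty$, its maximizers form a null set, and $H_f(v)=O(H_f^\circ(v))$ as $v\to0$.

**Theorem 5.1 (Exact constant).** For regular $f$, put

$$R_f(v,\delta)=\frac{T_f(v)}{\kappa_d\,\sigma^2H_f^\circ(v)\log(1/\delta)}.$$

1. Any weakly sound procedures, even ones depending on $f$ and $v$, have $\liminf_{\delta\to0}\liminf_{v\to0}R_f\ge1$.
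2. SAP-Pooled is sound. For a choice of $\eta,\lambda$ depending only on $d,\delta$, it has $\limsup_{\delta\to0}\limsup_{v\to0}R_f\le1$ for every regular $f$.

**Remark 5.2 (Nondegenerate peaks).** Let $f\in C^2$ have a unique maximizer, in the interior, with negative definite Hessian $-\Sigma$. Then $V_f(t)\sim c_\Sigma t^{d/2}$ with $c_\Sigma=2^{d/2}\nu_d/\sqrt{\det\Sigma}$, and $f$ is regular. In the original units, the optimal cost in this iterated limit is

$$\frac{d}{d+4}\,\kappa_d\,c_\Sigma^{2+4/d}\,\sigma^2L^d\,\log(1/\delta)\,v^{-1-4/d}.$$

## 6. Related Work

The active-set volume, the ratio $\rho$, and doubling after a detected violation all appear in Shihab et al. (2026). Their stated bounds correspond to $\tilde O(v^{-(2+\alpha)/(d-\alpha)})$ queries, their lower bound concerns regret, and their doubling scheme is certified only after its last doubling. We use none of their theorems. The elimination method of Potfer and Perchet (2026) also retains all maximizers, through a union bound over each phase's grid. Eckman et al. (2022) screen solutions using Lipschitz information, and Zheng et al. (2026) study the identification of near-optimal regions.

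The sharpest earlier results concern certificates for the *error* of a recommendation. Gap integrals for that problem were developed by Bachoc et al. (2021) and de Montbrun and Gerchinovitz (2024). The closest work is Zhao (2026), who proves an instance-dependent noisy lower bound and an upper bound with confidence factor $\log(1/\delta)+O(\log\log(1/\varepsilon))$. Zhao also finds the sup-norm analogue of $\kappa_d$, taking $\delta\to0$ first and allowing the algorithm to depend on $f$. Our Lemma A.1 is a version of Zhao's weighted estimate, with the alternatives of Magureanu et al. (2014). Volume certificates behave differently: a full logarithm is necessary on margin classes, while smooth objectives need no iterated logarithm. Theorem 5.1 takes the accuracy limit first, with a procedure that does not know $f$.

Several of our tools are classical. Separating exploration from verification follows Karnin (2016). The error accounting combines intersection–union tests (Berger, 1982) with fixed-sequence testing (see Hsu and Berger, 1999); de Heide (2026) discusses how multiple testing relates to best-arm identification. Theorem 4.4 is a continuum relative of the log-sparsity lower bound of Malloy and Nowak (2014). Cone kernels are standard in sharp nonparametric testing (Dümbgen and Spokoiny, 2001). To our knowledge, the $\rho^d$ price of simultaneous validity, its adaptive attainment, and the smoothness threshold are new.

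## 7. Conclusion

A sound pruning method pays for confidence at the global Lipschitz constant and for multiplicity at the local one. The second cost stays bounded relative to the first throughout $\mathcal C_\omega$ exactly when $\omega(r)=O(\log^{-1/d}(1/r))$.

**Limitations.** The general bounds differ by a constant factor in volume, and their constants grow quickly with $d$. The roughness term is proved necessary over classes, not for each individual $f$. Corollary 4.5 excludes $\alpha=0$, and we do not determine the exact constant at fixed $\delta$. SAP-Pooled may stall, while remaining sound, if $\lambda<\Lambda_f$. We report no experiments.

## References

- Bachoc, F., Cesari, T., Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.
- Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24.
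- de Heide, R. (2026). Where does the union bound go? Best-arm identification and strong FWER control. arXiv:2608.19903.
- de Montbrun, É., Gerchinovitz, S. (2024). Certified multi-fidelity zeroth-order optimization. *SIAM/ASA J. Uncertain. Quantif.* 12.
- Dümbgen, L., Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.
- Eckman, D., Plumlee, M., Nelson, B. (2022). Plausible screening using functional properties for simulations with large solution spaces. *Oper. Res.* 70.
- Hsu, J. C., Berger, R. L. (1999). Stepwise confidence intervals without multiplicity adjustment for dose–response and toxicity studies. *JASA* 94.
- Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Magureanu, S., Combes, R., Proutiere, A. (2014). Lipschitz bandits: Regret lower bounds and optimal algorithms. arXiv:1405.4758.
- Malloy, M., Nowak, R. (2014). Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory* 60.
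- Potfer, M., Perchet, V. (2026). Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.
- Shihab, I. F., Akter, S., Sharma, A. (2026). Certificate-guided pruning for stochastic Lipschitz optimization. arXiv:2601.20231.
- Zhao, R. (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
- Zheng, Y., Wang, H., Wang, W., Ng, S. H. (2026). Simultaneous near-optimal region identification in continuous simulation optimization: Minimax complexity and adaptive sampling. arXiv:2611.13489.

## A. Proofs

We write $\mathrm{kl}$ for Bernoulli relative entropy. "Data" includes the procedure's random seed.

### A.1 Proof of Lemma 4.1

*Step 1: Scout averages.* Given the past at the start of epoch $i$, each average violates its bound with probability at most $2e^{-b_i}$. There are at most $2^{di+1}$ cubes. So (E1) fails with probability at most $4\delta\sum_{i\ge5}e^{-4i}<0.01\delta$. On (E1), $\ell\le f^*$ in every epoch.

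*Step 2: Dangerous passes.* Call a pass *dangerous* if $\ell\le f^*$ and some suspect contains a maximizer. This is determined before its audits begin. Consider the first of its atoms that contains a maximizer. The center $z$ of this atom has $f(z)\ge\ell-\gamma$, so the increments of $S$ are at most $-\gamma-\xi$. Thus $\exp(2\gamma S/\sigma^2)$ is a nonnegative supermartingale. By Ville's inequality, the audit finishes with conditional probability at most $e^{-\beta}$.

For each $j$, consider the first dangerous pass with counter $j$. If it fails, no later pass has counter $j$. Hence some dangerous pass succeeds with probability at most $\sum_{j\ge0}e^{-b-j-1}<0.59\delta$. If none succeeds and (E1) holds, then (E2) holds.

*Step 3: Clean passes.* Imagine running a clean pass without its cap. The increments of $S$ are at least $\gamma-\xi$, so $\exp(-\gamma S_n/\sigma^2+n\gamma^2/(2\sigma^2))$ is a supermartingale. Let $K$ be an audit's length divided by $\lceil2\sigma^2/\gamma^2\rceil$ and rounded up. Given the past, $\mathbb P[K>k]\le e^{\beta/2-k}$. Since $\beta>3$,

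$$\mathbb Ee^{K/2}\le\sum_{k\ge0}e^{(k+1)/2}e^{\beta/2-k}\le4.2\,e^{\beta/2}\le e^\beta .$$

By iterated conditioning and Markov's inequality, the $P$ values of $K$ sum to more than $2(\beta P+\beta+i)$ with probability at most $e^{-\beta-i}$. Each pair $(i,j)$ occurs at most once, so (E3) fails with probability less than $0.01\delta$. ∎

### A.2 Proof of Theorem 4.2

Work on $\mathcal E$, with $\varepsilon=q_f(v/2)$ and $\lambda=\Lambda_f(v/2)$. For a large constant $C_1=C_1(d)$, let $J\ge0$ be the least integer with

$$2^{(d+2)J}\ge C_1(1+J+\lambda/b).$$

Minimality gives $2^{(d+2)J}\le C(1+\lambda/b)$. Put $\gamma_i=2^J\varepsilon_i$, and let $I$ be the first $i\ge5$ with $20\gamma_i<\varepsilon$. Since $\gamma_5\ge D/32$ and $\varepsilon\le D$, we have $40\gamma_i\ge\varepsilon$ for $5\le i\le I$. We consider only these epochs.

*Step 1: Local flatness.* We claim that

$$\min(\Delta,7\gamma_i)\text{ varies by at most }\gamma_i\text{ on each cube of level }m=m(i,J).\tag{1}$$

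If $m=i$, the diameter is $\varepsilon_i\le\gamma_i$ and (1) holds. Otherwise, maximality of $m$ gives $2^{d(i-m)}<2^{d+1}4^{-J}b_i/b$.

Put $t=\max(7\gamma_i,\varepsilon)\le40\gamma_i$ and $\rho=\rho_f(t)$. Then $i=J+\log_2(D/\gamma_i)\le J+C\log(e+1/t)$, so $\rho^db_i\le b+(d+4)J+C\lambda$. Therefore, for a constant $C_2(d)$ independent of $C_1$,

$$(\rho\,\mathrm{diam}\,Q)^d=\rho^d\varepsilon_i^d2^{d(i-m)}\le C_2\,\varepsilon_i^d4^{-J}(1+J+\lambda/b).$$

If $C_1\ge C_2$, this is at most $\gamma_i^d$, which proves (1).

*Step 2: The counter never exceeds $J$.* Suppose epoch $i$ starts with $j\le J$. Then $A$ is a union of level-$m(i,J)$ cubes, and by (E2) one of them contains a maximizer. By (1), $\Delta\le\gamma_i$ on that cube. Since $r_{i,m(i,J)}\le\gamma_i$, (E1) gives

$$f^*-3\gamma_i\le\ell\le f^*.\tag{2}$$

In a pass with counter $J$, every suspect has $\mu(Q)\le\ell-4\gamma_i$. It therefore contains a point with $\Delta\ge f^*-\ell+4\gamma_i$, and this lower bound is at most $7\gamma_i$. By (1), $\Delta\ge f^*-\ell+3\gamma_i$ throughout $Q$. The pass is clean, and it succeeds by (E3). Induction gives $j\le J$ through epoch $I$.

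*Step 3: Volume after an epoch.* Each cube retained by the successful pass has $\mu(Q)>\ell-6\gamma\ge f^*-9\gamma_i$, by (2). The Lebesgue average of $\Delta$ on it is thus at most $10\gamma_i$. Markov's inequality gives

$$\mathrm{Vol}(A)\le2V_f(20\gamma_i)\quad\text{after epoch }i.\tag{3}$$

After epoch $I$ this is at most $v$.

*Step 4: Cost of an epoch.* Suppose epoch $i$ starts with $N$ atoms and counter $j_0$. Scouting costs at most $C\sigma^2bN/\varepsilon_i^2$. A pass without suspects is free. A pass with a suspect has $4\gamma\le D$ by (E1), so it costs at most

$$C\sigma^24^{-j}\varepsilon_i^{-2}\bigl[(b+j+1)(N+1)+i\bigr].$$

The set $A$ contains a cube of level $m(i,j_0)$, so $N\ge2\cdot4^{-j_0}b_i/b$. In particular $4^{-j_0}i\le bN$. Summing over $j\ge j_0$ bounds the whole epoch by $C\sigma^2bN/\varepsilon_i^2$.

By (3), $N\le2^{di+1}V_f(40\gamma_i)$. This also holds for $i=5$, where $40\gamma_5\ge D$. The epoch therefore costs at most $C\sigma^2(b+\lambda)\gamma_i^{-d-2}V_f(40\gamma_i)$.

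*Step 5: Summation.* Exchange sum and integral, and sum a geometric series:

$$\sum_{i=5}^I\frac{V_f(40\gamma_i)}{\gamma_i^{d+2}}\le\int_{\mathcal X}\ \sum_{i:\,40\gamma_i\ge\max(\Delta(x),\varepsilon)}\gamma_i^{-d-2}\,dx\le CH_f(v/2).\tag{4}$$

This proves the theorem. ∎

### A.3 Proof of Theorem 4.3

The function $g_x=\max\{f,\,f^*-\|\cdot-x\|\}$ is 1-Lipschitz and has $x$ as a maximizer. For a run of length $T$, put

$$K_x=\frac1{2\sigma^2}\sum_{t\le T}(g_x-f)(x_t)^2=\frac1{2\sigma^2}\sum_{t\le T}\bigl(\Delta(x_t)-\|x_t-x\|\bigr)_+^2 .$$

**Lemma A.1 (Information budget).** Let $\rho_f(t_0)\le\rho<1$ and $q>0$. Put $w=\max(\Delta,q)^{-d-2}\,\mathbf 1\{\Delta<(1-\rho)t_0\}$. On every run,

$$\int w(x)K_x\,dx\le\frac{T}{(1-\rho)^{d+2}\kappa_d\sigma^2}.$$

*Proof.* Suppose $w(x)>0$ and $\Delta(y)>\|y-x\|$. Let $y'=y$ if $\Delta(y)\le t_0$. Otherwise choose $y'$ on the segment $[x,y]$ with $\Delta(y')=t_0$. In both cases $\Delta(y')\ge\Delta(y)-\|y-y'\|>\|y'-x\|$. Hence $\Delta(y')\le\Delta(x)+\rho\Delta(y')$, so $\Delta(y')\le\Delta(x)/(1-\rho)<t_0$.

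It follows that $y'=y$ and $w(x)\le((1-\rho)\Delta(y))^{-d-2}$. Now use $\int(\Delta(y)-\|y-x\|)_+^2dx\le2\Delta(y)^{d+2}/\kappa_d$ and sum over the queries. ∎

For the theorem, assume $T=T_f(v)$ is finite. Take $q=q_f(2v)$ and $t_0$ so large that $\int w=H_f(2v)$. Since $H_f(2v)\ge2vq^{-d-2}$, a set of volume $v$ carries at most half the weight. So the $w$-average of $\mathbb P_f[x\notin A_T]$ is at least $1/4$, whereas $\mathbb P_{g_x}[x\notin A_T]\le\delta$.

The relative entropy between the laws of the data under $f$ and $g_x$ is $\mathbb E_fK_x$. Data processing and convexity give

$$\frac{\int w(x)\,\mathbb E_fK_x\,dx}{H_f(2v)}\ge\mathrm{kl}(1/4,\delta)\ge cb .$$

Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 4.4

**Lemma A.2 (Many tied peaks).** Let $Q_1,\dots,Q_M\subseteq\mathcal X$ be cubes of side $s$ with disjoint interiors, on which $f_0$ equals its maximum. Let $Q_i'$ be the concentric cubes of side $s/2$. Let $\psi$ be continuous and vanish outside the ball of radius $s/4$, with $0\le\psi\le\psi(0)=a$ and $a>0$. Suppose that all functions

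$$g=f_0+\sum_i\theta_i\psi(\cdot-U_i),\qquad\theta_i\in\{0,1\},\quad U_i\in Q_i',$$

are 1-Lipschitz, and that $M$ is at least a sufficiently large absolute constant. Put $v=2^{-d-1}Ms^d$. For every sound procedure, some such $g$ with $\theta\ne0$ has

$$T_g(v)>c\sigma^2Ma^{-2}\log M .$$

*Proof.* Suppose $T_g(v)\le T$ for all such $g$ with $\theta\ne0$. Draw $\theta_i\sim\mathrm{Bernoulli}(1/16)$ and $U_i$ uniformly in $Q_i'$, all independently, and run for $T$ steps. For large $M$, $\mathbb P[\mathrm{Vol}(A_T)\le v]\ge0.45$.

*Step 1: Posterior risks accumulate.* Each observation's likelihood factor depends on at most one pair $(\theta_i,U_i)$. These pairs are therefore independent given the data, even under adaptive sampling. Put $\pi_i=\mathbb P[\theta_i=1,\,U_i\notin A_T\mid\text{data}]$. When $\theta_i=1$, the point $U_i$ is a maximizer, so soundness gives

$$1-\delta\le\mathbb E\prod_i(1-\pi_i)\le\mathbb Ee^{-\sum_i\pi_i}.$$

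Thus $\mathbb P[\sum_i\pi_i>1]\le\delta/(1-e^{-1})<0.2$. The data-measurable event $F=\{\sum_i\pi_i\le1,\ \mathrm{Vol}(A_T)\le v\}$ has probability at least $1/4$.

*Step 2: Two probabilities.* For $k\in\{0,1\}$, let

$$p_k=\frac1M\sum_i\mathbb P[F,\ U_i\notin A_T\mid\theta_i=k].$$

Then $p_1=\frac{16}M\mathbb E[\mathbf 1_F\sum_i\pi_i]\le16/M$.

Let $\zeta_i$ be the fraction of $Q_i'$ outside $A_T$. On $F$, the average of the $\zeta_i$ is at least $1/2$. Given $\theta_i=0$, the point $U_i$ is independent of the data. Hence

$$p_0\ge\frac1M\sum_i\mathbb E[\mathbf 1_F(1-\theta_i)\zeta_i]\ge\frac18-\frac1{16}=\frac1{16}.$$

*Step 3: Change of measure.* Let $N_i$ count the queries in the interior of $Q_i$. Compare the laws of $(\theta_{-i},U,\text{data})$ given $\theta_i=0$ and given $\theta_i=1$. Their relative entropy is at most $a^2\mathbb E[N_i\mid\theta_i=0]/(2\sigma^2)$. Also $\sum_i\mathbb E[N_i\mid\theta_i=0]\le16T/15$. Data processing and convexity yield

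$$\frac{8a^2T}{15\sigma^2M}\ge\mathrm{kl}(p_0,p_1)\ge\frac1{16}\log\frac M{16}-\log2 .$$

For large $M$ this proves the lemma. ∎

*Construction for the theorem.* Since $M_0\ge1$, we have $\rho/\varepsilon\ge1$. Partition $\mathcal X$ into cubes of side $s=1/\lceil2D\rho/\varepsilon\rceil$, and let $Q_1,\dots,Q_M$ be those meeting $\{\Delta\le\varepsilon\}$. Since $\rho Ds\le\varepsilon/2$, they lie in $\{\Delta\le3\varepsilon/2\}$. So $V_f(\varepsilon)\le Ms^d\le V_f(2\varepsilon)$ and $M\ge M_0$.

Apply Lemma A.2 with

$$f_0=\min(f,f^*-2\varepsilon),\qquad\psi(x)=\rho\,(s/4-\|x\|)_+,\qquad a=\frac{\rho s}4\in\Bigl[\frac{\varepsilon}{12D},\frac{\varepsilon}{8D}\Bigr].$$

The resulting functions are 1-Lipschitz on each closed grid cube, hence on $\mathcal X$. The lemma gives the bound on $T_g$.

*Properties of $g$.* On $\{\Delta\le2\varepsilon\}$, both $f$ and $g$ take values in $[f^*-2\varepsilon,f^*]$, and elsewhere they agree. So $\|g-f\|_\infty\le2\varepsilon$.

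The gap function $\Delta_g$ is $\rho$-Lipschitz on each $Q_i$. On the other grid cubes it equals $\max(\Delta,2\varepsilon)-2\varepsilon+a$, so there $\min(\Delta_g,t)$ is a 1-Lipschitz function of $\min(\Delta,t+2\varepsilon)$. This proves the bound on $\rho_g$.

For $t\ge a$, the inequality $\Delta_g\le t$ implies $\Delta\le t-a+2\varepsilon\le2\varepsilon t/a\le24Dt$. For $t<a$, we have $V_g(t)\le Ms^d(t/a)^d\le V_f(2\varepsilon)(t/a)^{d-\alpha}$. Under Assumption 2.4, both cases give $V_g(t)\le C_0(24Dt)^{d-\alpha}$. ∎

### A.5 Proof of Corollary 4.5

*Upper bound.* On $\mathcal F$ we have $q_f(u)\ge(u/C_0)^{1/(d-\alpha)}$. So $H_f(v/2)=O(v^{-(2+\alpha)/(d-\alpha)})$, and

$$\Lambda_f(v/2)\le\max\bigl\{\log(e+1/t_0),\ \rho^d\log(e+1/q_f(v/2))\bigr\}.$$

For small $v$ the latter is $O(\rho^d\log(1/v))$. Apply Theorem 4.2.

*Lower bound.* Take $f(x)=-c_0\|x-x_0\|^{d/(d-\alpha)}$, where $x_0$ is the center of $\mathcal X$ and $c_0=c_0(d,\alpha)$ makes $f$ $\frac12$-Lipschitz. Then $V_f(t)\le\nu_d(t/c_0)^{d-\alpha}$, with equality for small $t$, and $\rho_f(t)\to0$. Require $C_0\ge(24D)^d\nu_dc_0^{\alpha-d}$ and $\rho_f(2t_0)\le\rho$.

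Theorem 4.3 applied to $f$ gives the first term. For the second, choose $\varepsilon$ with $2^{-d-1}V_f(\varepsilon)=v$. For small $v$ we have $2\varepsilon\le t_0$ and $\log M_0\asymp\log(1/v)$, because $M_0\asymp\rho^d\varepsilon^{-\alpha}$. Theorem 4.4 then supplies $g\in\mathcal F$ with the required cost. ∎

### A.6 Proof of Theorem 4.6

*Proof of (1).* For small $t$, the set $\{\Delta\le t\}$ is farther than $\sqrt t$ from the boundary. From a point $x$ in it, a step of length $\sqrt t$ along the gradient raises $f$ by at least $\sqrt t\,(\|\nabla f(x)\|-K\omega(\sqrt t))$, and by at most $t$. Hence $\rho_f(t)\le K\omega(\sqrt t)+\sqrt t$, and $\Lambda_f<\infty$. Apply Theorem 4.2.

*Proof of (2).* We build $f_n=h_1+\dots+h_n$ and nested closed cubes $B_n$ on which $f_n$ is maximal. Start with $f_0=0$ and $B_0=[1/4,3/4]^d$.

*Step 1: Smooth bumps.* At stage $n$, put $v_n=2^{-d-1}\mathrm{Vol}(B_{n-1})$. Choose a smooth $\Psi:\mathbb R^d\to[0,1]$ equal to 1 near the origin. Let its support lie in the open ball of radius $1/4$ and have volume less than $2^{-d-1}/n$. Cut $B_{n-1}$ into $M$ cubes of side $s$, and set $\psi=a\Psi(\cdot/s)$ with $a=c_ns\,\omega(s)$.

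Any sum $h$ of translates as in Lemma A.2 satisfies $\|\nabla h\|\le C_\Psi c_n\omega(s)$ and

$$\|\nabla h(x)-\nabla h(y)\|\le C_\Psi c_n\,\omega(s)\min\{1,\|x-y\|/s\}\le C_\Psi c_n\,\omega(\|x-y\|),$$

by concavity and monotonicity of $\omega$. Fix $c_n>0$, independently of $s$, so that $C_\Psi c_n\max\{1,\omega(1)\}\le2^{-n-1}$.

*Step 2: Choosing the scale.* The quantity

$$Ma^d\log M=\mathrm{Vol}(B_{n-1})\,c_n^d\,\omega(s)^d\log\bigl(\mathrm{Vol}(B_{n-1})s^{-d}\bigr)$$

is unbounded along admissible $s\to0$, because every interval $[r,2r]$ with small $r$ contains an admissible side. So Lemma A.2 gives a nonzero $h_n$, of arbitrarily small height $a_n$, such that

$$\mathbb P_{f_n}[\mathrm{Vol}(A_{T_n})\le v_n]<1/2,\qquad T_n=\lceil na_n^{-d-2}\rceil.\tag{5}$$

By Pinsker's inequality, the law of the first $T_n$ steps is continuous in total variation as the objective varies in sup norm. Hence (5) persists for all objectives within some distance $e_n>0$ of $f_n$. When choosing $s$, we also require $a_n\le2^{-n}\min\{1,e_1,\dots,e_{n-1}\}$. Let $B_n$ be a cube of side at most $2^{-n}$ on which $h_n=a_n$.

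*Step 3: The limit.* The function $f=\sum_nh_n$ is $\frac12$-Lipschitz, and its gradient has modulus $\omega$. Its gap is $\Delta=\sum_n(a_n-h_n)$, which vanishes only at the single point of $\bigcap_nB_n$. So $f\in\mathcal C_\omega$.

Since $\|f-f_n\|_\infty\le e_n$, (5) holds for $f$, and $T_f(v_n)>na_n^{-d-2}$. The support of $h_n$ has volume less than $v_n/n$, and $\Delta\ge a_n$ outside it. Thus $q_f(v_n/n)\ge a_n$ and $H_f(v_n/n)\le a_n^{-d-2}$. ∎

### A.7 Proof of Theorem 5.1

Write $q,H,H^\circ$ for the values at $v$. As $v\to0$ we have $q\to0$, and $\rho_f(q)\to0$ by regularity. The set $\{\Delta\le q\}$ contains all points of $\mathcal X$ within $q/(2\rho_f(q))$ of a maximizer. Since $H\ge V_f(q)q^{-d-2}$, it follows that

$$H\to\infty,\qquad q^{-2}=o(H).\tag{6}$$

*Proof of (1).* Assume $T=T_f(v)$ is finite, and let $\tau=b^{1/3}$ be large. Fix $t_0$ with $\rho=\rho_f(t_0)<1$, and take $w$ from Lemma A.1. The log-likelihood ratio of $f$ against $g_x$ is $K_x+Z_x$, where

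$$Z_x=-\sigma^{-2}\sum_{t\le T}(g_x-f)(x_t)\,\xi_t .$$

Weak soundness and a change of measure give $\mathbb P_f[x\notin A_T,\ K_x+Z_x\le b-\tau]\le e^{-\tau}$. Since $\mathbb E_f\exp(Z_x/\tau-K_x/\tau^2)=1$, we also have $\mathbb P_f[Z_x>K_x/\tau+\tau^2]\le e^{-\tau}$.

Call $x$ *exceptional* if $x\notin A_T$ and $K_x<b':=(b-\tau-\tau^2)/(1+1/\tau)$. Each $x$ is exceptional with probability at most $2e^{-\tau}$. So with probability at least $3/4$, the exceptional points have weight at most $8e^{-\tau}H$. With positive probability this holds together with $\mathrm{Vol}(A_T)\le v$. On such a run, Lemma A.1 gives

$$\frac{T}{(1-\rho)^{d+2}\kappa_d\sigma^2}\ge b'\Bigl[H^\circ-8e^{-\tau}H-((1-\rho)t_0)^{-d-2}\Bigr].$$

Use (6) and $H=O(H^\circ)$. Let $v\to0$, then $t_0\to0$, then $\delta\to0$.

*Proof of (2).* Here $C$ depends only on $d$, and $C_\eta$ only on $d,\eta$.

*Step 1: Soundness.* A union bound shows that, with probability at least $1-\delta/2$, all scout means are accurate to $\eta\gamma$. In that case $\ell\le f^*$ always.

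Consider the first audited block that contains a maximizer while $\ell\le f^*$. Some $z\in G$ is within $\eta\gamma$ of that maximizer, so $f\ge\bar m+\phi_z$ wherever $\phi_z>0$. Then $e^{S_z}$ is a supermartingale, and the audit ends with probability at most $\delta/2$. If it never ends, nothing more is deleted. This proves soundness for every 1-Lipschitz objective.

*Step 2: Correct nominations.* Now suppose $\lambda\ge\Lambda_f$. Then $\rho_f(2\gamma)\le\hat\rho$, so $\min(\Delta,2\gamma)$ varies by at most $\eta\gamma$ on a cell. While the scouts remain accurate, induction on the phase gives three facts:

- A cell containing a maximizer is active, so $f^*-3\eta\gamma\le\ell\le f^*$.
- A nominated center has $f\le\ell-(1-\eta)\gamma$, so $f\le\bar m<f^*$ on its cell.
- Every other center has $\Delta\le(1+4\eta)\gamma$, so $\Delta\le(1+5\eta)\gamma$ on its cell.

Consequently, throughout each phase,

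$$A\subseteq\{\Delta\le(1+7\eta)\gamma\},\qquad q_f(\mathrm{Vol}(A))\le(1+7\eta)\gamma.\tag{7}$$

Every audit then ends almost surely, since each $S_z$ has positive drift. There is a deterministic $k_0$, independent of $v$, such that phases $k\ge k_0$ have $s'=\mathrm{dy}(\gamma/\eta)\ge10\gamma$, $\gamma\le\sigma$ and $\hat\rho^{\,d}b\le\lambda$. Outside a further event of probability $1/8$, the earlier phases cost at most a constant independent of $v$.

*Step 3: Cost of a block.* Let $B$ be a block in a phase $k\ge k_0$. A round uses at most $(1+C\eta)\mathrm{Vol}(B)h^{-d}$ queries. For every $z\in G$, the sum of $\phi_z^2/\sigma^2$ over a round is at least

$$\mathcal I:=\sigma^{-2}\sum_{y\in h\mathbb Z^d}\phi_0(y)^2\ge\frac{2((1-4\eta)\gamma)^{d+2}}{\kappa_d\sigma^2h^d}.$$

Indeed, if $z$ is at least $\gamma$ from the boundary, $B$ contains the whole support of $\phi_z$. Otherwise $B$ contains one closed orthant of that support, whose grid points are each queried $2^d$ times. The displayed inequality compares the lattice sum with an integral, using $Dh\le\eta\gamma$.

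Since $f\le\bar m$ on $B$, each round multiplies $e^{-\eta S_z}$ by a factor of conditional mean at most $e^{-\eta(1-\eta)\mathcal I/2}$. The number $N$ of rounds therefore satisfies

$$\mathbb P[N>n]\le|G|\exp\bigl(\eta\log(2/\delta)-n\eta(1-\eta)\mathcal I/2\bigr),\qquad|G|\le C_\eta .$$

Summing this tail gives $\mathbb E\bigl(N-\frac{2b}{(1-\eta)\mathcal I}\bigr)_+\le1+C_\eta/\mathcal I$. Put $W_B=\mathrm{Vol}(B)\gamma^{-d-2}$. The audit costs at most $(1+C\eta)\kappa_d\sigma^2bW_B$, plus a nonnegative excess of conditional mean at most $C_\eta\sigma^2W_B$.

*Step 4: Total audit cost.* Count the audits that start while $\mathrm{Vol}(A)>v$ and all scouts so far are accurate. If deleting $B$ lowers the volume from $u$ to $u'$, then (7) gives $W_B\le(1+7\eta)^{d+2}\int_{u'}^uq_f^{-d-2}$. The last block has $W_B\le\eta^{-d}\gamma^{-2}\le C_\eta q^{-2}$. Hence

$$\sum_BW_B\le(1+7\eta)^{d+2}H^\circ+C_\eta q^{-2}.$$

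By (6) and Markov's inequality, for small $v$ the total excess is at most $C_\eta\sigma^2H$ with probability at least $7/8$.

*Step 5: Total scout cost.* By (7), a phase $k\ge k_0$ that starts with $\mathrm{Vol}(A)>v$ has $2\gamma\ge q$. It has at most $C_\eta V_f(2\gamma)\hat\rho^{\,d}\gamma^{-d}$ cells. Each receives at most $C_\eta\sigma^2\gamma^{-2}[b+\log(e+1/(2\gamma))]$ queries. Scouting thus costs at most $C_\eta\sigma^2\lambda V_f(2\gamma)\gamma^{-d-2}$ in this phase. Summing as in (4) gives $C_\eta\sigma^2\lambda H$.

*Step 6: Conclusion.* The excluded events have total probability at most $1/16+1/8+1/8<1/2$. By (6), for all sufficiently small $v$,

$$T_f(v)\le(1+C\eta)\kappa_d\sigma^2bH^\circ+C_\eta\sigma^2\lambda H .$$

Take $\lambda=2+\sqrt b$, and let $\eta\to0$ so slowly with $\delta$ that $C_\eta=o(\sqrt b)$. For each regular $f$, we have $\lambda\ge\Lambda_f$ once $\delta$ is small, and $H=O(H^\circ)$. The claim follows. ∎
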